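# Optimal Long-Run Welfare from a Self-Tuning Fee Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fee markets such as Ethereum's EIP-1559 let blocks exceed their target size as long as later blocks compensate. Exponential EIP-1559 is known to meet the target on average even when its base fee is chaotic, but this says nothing about the value that its blocks carry. We ask which mechanism maximizes welfare when no run of consecutive blocks may exceed its total target by more than $Q$. We consider one resource and impatient, non-strategic users with divisible transactions and bounded valuations. Our main result is that one explicit mechanism is optimal in the long run for every $Q$ and every i.i.d. market. It is simultaneously minimax optimal for every family of markets among which an adversary may switch. The mechanism sells gas to a value-maximizing block builder along a fee curve, and reshapes the curve using only past block sizes. We also give a variant that posts an ordinary base fee. In i.i.d. markets whose mean demand is continuous and has slope $-a<0$ at a positive clearing price, where block sizes have variance $\sigma^2>0$, this variant loses $(1+o(1))\pi^2\sigma^4/(2aQ^2)$ per block in the long run as $Q\to\infty$. No online mechanism has a better constant. By contrast, every monotone memoryless rule, including exponential EIP-1559, loses $\Omega(1/Q)$ on half of an explicit family of such markets.

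## 1 Introduction

The nodes of a blockchain can sustain only a limited rate of computation, measured in *gas*, but they can absorb temporary bursts. EIP-1559 exploits this tolerance. It allows blocks of up to twice a *target* size and steers demand with a *base fee* that rises after large blocks and falls after small ones. In effect, the protocol borrows capacity when demand is high and repays it later.

The base fee need not converge, even when demand is constant [16]. Leonardos, Reijsbergen, Monnot and Piliouras [17] showed that the average block size is nevertheless close to the target, and equal to it under the exponential form of the update. With a fee floor and bounded valuations, their telescoping argument also bounds the excess gas of the exponential rule in every run of consecutive blocks. Babaioff and Nisan [6] call such a bound the *slackness* of the mechanism.

Slackness measures what a fee market demands of the nodes, and welfare measures what it delivers to the users. Many mechanisms have the same slackness, and the designer would like to know which of them delivers the most. The answer appears to depend on the market. A flat fee curve suits a predictable clearing price, whereas a steep one protects against large changes in demand.

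We show that, in the long run, the designer does not have to choose. We regard a fee curve as an allocation of slackness to price levels. After each block, we credit the levels that the block swept through and move slackness toward the levels with the most credit. Our results concern one resource and impatient, non-strategic users with divisible transactions and valuations below a known bound $H$.

- **Exact optimality (Theorem 1).** Suppose that the price moves along the curve within each block, and that builders maximize value minus fees. Over $N$ blocks of any i.i.d. market, the mechanism's expected welfare is within $HQ\sqrt N(6+\frac12\ln N)$ of the best online mechanism with the same slackness $Q$. The competitor may know the distribution and see all current valuations. The same bound holds, in the minimax sense, for every family of distributions among which an adversary may switch.
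- **Posted prices (Theorem 2).** Suppose instead that one base fee is posted per block. In every congested i.i.d. market with continuous mean demand and non-zero noise, the rule needs only $1+o(1)$ times the least possible slackness to reach a long-run loss $\lambda\to0$. If mean demand has a non-zero derivative at the clearing price, the optimal loss is of order $1/Q^2$, and the rule attains its constant.
- **Chaos and worst cases (Propositions 1 and 2).** In the deterministic model of [17], with continuous demand and slackness above three maximum-size blocks, the oscillations of the posted-price rule vanish on average. When the block limit is twice the target, its worst-case welfare ratio is optimal among posted-price rules to first order in $1/Q$.
- **Memoryless rules (Theorem 3).** Every update rule that depends only on the last fee and block size, and is monotone in the fee, loses $\Omega(1/Q)$ on half of an explicit family of markets whose optimal loss is $\Theta(1/Q^2)$.

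*Outline:* Section 2 reviews related work and Section 3 sets up the model. Section 4 defines the mechanisms and Section 5 analyzes them. Section 6 discusses the scope of the results, and Section 7 concludes. Omitted proofs are in Appendix A.

## 2 Background and Related Work

**EIP-1559 and AMMs:** Measure gas in units of the target. Exponential EIP-1559 with a floor updates the base fee by
$$b_{n+1}=\max\{b_{\min},\,b_n(1+d)^{g_n-1}\},$$
where $g_n$ is the size of block $n$. The fee is thus an exponential function of accumulated excess gas. Buterin [12] proposed to sell gas directly along such a curve, as an automated market maker (AMM) does. We keep this format and learn the curve. Describing a curve by its liquidity at each price is standard for exchanges [2]. Goyal et al. [15] optimize such liquidity for given beliefs, and online learning has been applied to market making in [1, 8].

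**Related work on fee markets:** Incentives within a block are studied in [23], and base fee dynamics in [16, 17]. An adaptive learning rate is proposed in [22], and optimal control under a linear-quadratic model in [14]. Berger, Felten and Fritsch [10] choose the parameters of the exponential rule so that excessive use is expensive.

Closest to our question, Angeris, Diamandis and Moallemi [3] prove average regret $O(1/\sqrt N)$ against the best fixed price. Their step size vanishes with $N$, so the associated slackness grows with the horizon. For patient users, Babaioff and Nisan [6] prove a welfare guarantee whose loss is proportional to the step size, and [9] treats several resources. Losses proportional to the step size also arise in waiting lists [4]. These works do not identify the best mechanism for a given slackness.

**Related work on buffers:** Inverse-square trade-offs between loss and buffer size go back to Berry and Gallager [11]. See [20, 21, 24] for further results, and [25] for learning under a queue-length constraint. For a Brownian model with known costs, Ata, Harrison and Shepp [5] characterize the optimal cost by an integral equation of the kind in Theorem 2. The constant $\pi^2$ for quadratic costs appears in [18]. We claim no novelty for these diffusion formulas.

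Concave value functions of stochastic storage problems can be learned by approximate dynamic programming [19]. Simultaneous stochastic and adversarial guarantees are known for allocation with one budget for the whole horizon [7]. Our learning step is the classical exponential weights method [13]. To our knowledge, what is new is the reduction to that method, and its consequence that one rule, fed only block sizes, is optimal in all the scenarios of Theorem 1 at once.

## 3 Model and Notation

*Blocks and demand:* The target block size is $1$ and the maximum is $k\ge2$. Transactions are divisible and have valuations per unit of gas in $(0,H)$. As in [17], users bid truthfully and leave if they are not included in the next block. The *demand curve* $D_n(b)$ is the gas offered to block $n\ge1$ with valuation at least $b$, capped at $k$. It is non-increasing and vanishes for $b\ge H$. We write $g_n\in[0,k]$ for the block size and $y_n=g_n-1$.

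*Welfare:* Blocks are filled in order of valuation. Under demand $D$, a block of size $g$ has value
$$w_D(g)=\int_0^H\min\{g,D(b)\}\,db .$$
This function is concave, non-decreasing and $H$-Lipschitz. We put $w_n=w_{D_n}(g_n)$. For $b\in[0,H]$,
$$\ell_D(b):=b+\int_b^HD(x)\,dx=\max_{g\in[0,k]}\{w_D(g)-b(g-1)\},\tag{1}$$
and the maximum is attained at $g=D(b)$.

*Mechanisms:* An *online mechanism* chooses $g_n$ from $D_1,\dots,D_n$, possibly at random. A *posted-price rule* chooses a base fee $b_n$ before seeing $D_n$, and then $g_n=D_n(b_n)$. A mechanism has *slackness* $Q$ if, on every demand sequence,
$$\sum_{n=i}^jy_n\le Q\qquad\text{for all }i\le j .$$
Equivalently, the excess gas defined by $q_1=0$ and $q_{n+1}=(q_n+y_n)_+$ stays in $[0,Q]$.

*Scenarios:* A *scenario* $\mathcal S$ is a non-empty set of pairs $(\mu,\beta)$, where $\mu$ is a distribution over demand curves and $\beta\in[0,kH]$ is a benchmark. Before block $n$, an adversary who has seen all earlier demands and block sizes picks $(\mu_n,\beta_n)\in\mathcal S$. Then $D_n$ is drawn afresh from $\mu_n$. The *shortfall* of a mechanism $\mathcal M$ is
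$$\mathrm{Sh}_N(\mathcal M,\mathcal S)=\sup_{\text{adversaries}}\ \mathbb E\sum_{n=1}^N(\beta_n-w_n).$$
A scenario with one element is an i.i.d. market, and minimizing the shortfall then means maximizing expected welfare. A scenario made of point masses describes adversarial demand.

*Loss in i.i.d. markets:* Let $\bar D(b)=\mathbb E D(b)$, and suppose that $\bar D(b^*)=1$ for some *clearing price* $b^*$. Posting $b^*$ forever yields expected welfare $W^*=\mathbb E\ell_D(b^*)$ per block. By (1), no mechanism with finite slackness does better in the long run. The *loss* of a mechanism is
$$\limsup_{N\to\infty}\Big(W^*-\frac1N\,\mathbb E\sum_{n=1}^Nw_n\Big).$$
We will use the convex function
$$\Gamma(b):=\mathbb E\ell_D(b)-W^*=\int_{b^*}^b(1-\bar D(x))\,dx\ \ge0 .$$

## 4 Fee Market Mechanisms: Learning the Fee Curve

*Design goal:* Given $Q$, we seek one mechanism with slackness $Q$ whose shortfall is within $o(N)$ of the minimum in every scenario.

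### 4.1 Liquidity Profiles

**Definition 1 (Liquidity profile).** A *profile of mass* $M>0$ is a bounded measurable function $L:[0,H]\to[0,\infty)$ with integral $M$. Its *supply* and *cost* functions are
$$s_L(b)=\int_0^bL(t)\,dt,\qquad V_L(z)=\int_0^H(z-s_L(x))_+\,dx\quad(z\in\mathbb R).$$
Its *charge* for a deviation $y$ that starts at price $p\in[0,H]$ is
$$C_L(p,y)=V_L(s_L(p)+y)-V_L(s_L(p)),$$
and its *slippage* is $c_L(p,y)=C_L(p,y)-py$.

Thus $L(t)\,dt$ is the excess gas needed to move the fee from $t$ to $t+dt$. The function $V_L$ is convex, vanishes on $(-\infty,0]$ and has slope $H$ on $[M,\infty)$. If $L$ is positive, then $V_L$ has a continuous derivative $P_L$, the *fee curve*, which equals $s_L^{-1}$ on $[0,M]$.

For $p,b\in[0,H]$, let $\rho_{p,b}(t)=|b-t|$ if $t$ lies between $p$ and $b$, and let $\rho_{p,b}(t)=0$ otherwise. This is the surplus of a limit order at $t$ when the price moves from $p$ to $b$ and all crossed orders trade at $b$. Write $\langle f,L\rangle=\int_0^HfL$.

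**Lemma 1.** For every profile $L$, every $p\in[0,H]$ and every $y\in\mathbb R$,
$$C_L(p,y)=\max_{b\in[0,H]}\{by-\langle\rho_{p,b},L\rangle\}.\tag{2}$$
If $L$ is positive, the maximum is attained at $b=P_L(s_L(p)+y)$. Moreover,
$$c_L(p,y)=\int\big(|y|-|s_L(x)-s_L(p)|\big)_+\,dx,\tag{3}$$
where the integral is over $[p,H]$ if $y\ge0$ and over $[0,p]$ if $y<0$.

By (2), the charge is convex in $L$ when the starting *price* is held fixed. Our analysis rests on this fact.

### 4.2 Two Adaptive Mechanisms

Both mechanisms keep an excess gas counter $q_n$ and a credit function $R_n$ on $[0,H]$, starting from $q_1=0$ and $R_1=0$. Block $n$ uses the profile and opening price
$$L_n(t)=M\,\frac{e^{\gamma_nR_n(t)}}{\int_0^He^{\gamma_nR_n(x)}dx},\qquad \gamma_n=\frac1{H\sqrt n},\qquad p_n=P_n(q_n).\tag{4}$$
Here $s_n,V_n,P_n$ stand for $s_{L_n},V_{L_n},P_{L_n}$. After the block, the closing price and the credits are computed from its size:
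$$p_n'=P_n(s_n(p_n)+y_n),\qquad r_n=\rho_{p_n,p_n'},\qquad R_{n+1}=R_n+r_n.\tag{5}$$
The two mechanisms differ in how they sell gas.

**Adaptive AMM (A-AMM):** Let $M=Q$. A block of size $g$ burns $V_n(q_n+g-1)-V_n(q_n-1)$. As in [3], the builder maximizes included value minus the burn. Thus $g_n$ is the smallest maximizer over $[0,k]$ of
$$w_{D_n}(g)-V_n(q_n+g-1).$$
The counter becomes $q_{n+1}=(q_n+y_n)_+$.

**Adaptive base fee (A-1559):** Let $Q>k$ and $M=Q-k$. The protocol posts the base fee $p_n$, so $g_n=D_n(p_n)$. The counter becomes $q_{n+1}=\max\{q_n+y_n,-1\}$. Within a block, this is the usual EIP-1559 mechanism.

Both mechanisms meet the design goal of [17].

**Lemma 2.** A-AMM and A-1559 have slackness $Q$. If $D_n(0)\ge1$ for all $n$, then both satisfy $\big|\frac1N\sum_{n\le N}g_n-1\big|\le Q/N$.

## 5 Analysis: Bounds on Welfare

### 5.1 The Adaptive AMM

**Theorem 1.** For every $Q>0$, every $N\ge1$, every scenario $\mathcal S$ and every online mechanism $\mathcal M$ with slackness $Q$,
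$$\mathrm{Sh}_N(\text{A-AMM},\mathcal S)\le\mathrm{Sh}_N(\mathcal M,\mathcal S)+HQ\sqrt N\,\big(6+\tfrac12\ln N\big).$$

The competitor may be designed for $\mathcal S$ and $N$, and A-AMM receives no extra slackness. In an i.i.d. market, A-AMM therefore has exactly the optimal long-run welfare, with no regularity assumption on demand. For another example, pair the point mass at each $D$ with the benchmark $w_D(1)$. Then, on every demand sequence, A-AMM matches an ideal auction for blocks of the target size up to $o(N)$.

The proof uses two lemmas. The first compares the mechanism with a fixed profile that is restarted, in each block, at the mechanism's own opening price.

**Lemma 3.** Let $L$ be a profile of mass $M$ with $L\le KM/H$, and put $E_N=HM\sqrt N(4+\ln K)$. On every demand sequence, A-AMM satisfies
$$\sum_{n=1}^Nw_n\ge\sum_{n=1}^N\max_{g\in[0,k]}\{w_{D_n}(g)-C_L(p_n,g-1)\}-E_N,\tag{6}$$
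and A-1559 satisfies
$$\sum_{n=1}^Nw_n\ge\sum_{n=1}^N\big(w_n-C_L(p_n,y_n)\big)-E_N.\tag{7}$$

*Proof.* We first claim that, for both mechanisms,
$$p_n'y_n-\langle r_n,L_n\rangle=C_{L_n}(p_n,y_n)\ge V_n(q_{n+1})-V_n(q_n).\tag{8}$$
The equality is Lemma 1. Since $V_n$ vanishes on $(-\infty,0]$, we have $V_n(q_{n+1})=V_n(q_n+y_n)$. If $q_n\in[0,M]$, then $s_n(p_n)=q_n$ and the inequality is an equality.

The remaining cases arise only for A-1559. If $q_n>M$, then $s_n(p_n)=M$ and $y_n=-1$, and the inequality follows from convexity. If $q_n<0$, then $s_n(p_n)=0$ and $V_n(q_n)=0$, and it follows from monotonicity.

Next, we show that the right side of (8) nearly telescopes. Since $0\le r_n\le H$ and $0\le R_n\le nH$,
$$\gamma_{n+1}R_{n+1}-\gamma_nR_n=\gamma_{n+1}r_n-(\gamma_n-\gamma_{n+1})R_n\in\Big[-\frac1{2\sqrt n},\frac1{\sqrt n}\Big].$$
Hence $L_{n+1}\ge(1-\frac3{2\sqrt n})L_n$. The two profiles have the same mass, so $|s_{n+1}-s_n|\le\frac{3M}{2\sqrt n}$ and $|V_{n+1}-V_n|\le\frac{3HM}{2\sqrt n}$ everywhere. Summing (8), and using $V_1(q_1)=0\le V_N(q_{N+1})$, we obtain
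$$\sum_{n=1}^N\big(p_n'y_n-\langle r_n,L_n\rangle\big)\ge-3HM\sqrt N .$$

The standard bound for exponential weights, proved in Appendix A for completeness, reads
$$\sum_{n=1}^N\langle r_n,L-L_n\rangle\le HM\sqrt N\,\big(\tfrac14+\ln K\big).\tag{9}$$
Combining the last two displays gives
$$\sum_{n=1}^N\big(p_n'y_n-\langle r_n,L\rangle\big)\ge-E_N.\tag{10}$$

By (2), $C_L(p_n,y)\ge p_n'y-\langle r_n,L\rangle$ for every $y$. Taking $y=y_n$ and applying (10) proves (7).

For A-AMM, $g_n$ maximizes $w_{D_n}(g)-V_n(q_n+g-1)$, where $w_{D_n}$ is concave and $V_n'(q_n+y_n)=p_n'$. By the first-order condition, $g_n$ also maximizes $w_{D_n}(g)-p_n'g$. Therefore, for every $g\in[0,k]$,
$$w_{D_n}(g)-C_L(p_n,g-1)\le w_{D_n}(g)-p_n'(g-1)+\langle r_n,L\rangle\le w_n-p_n'y_n+\langle r_n,L\rangle .$$
Maximizing over $g$, summing and applying (10) proves (6). ∎

The second lemma is the Bellman equation of a scenario. Let $\mathcal V$ be the set of convex functions $V:\mathbb R\to\mathbb R$ that vanish on $(-\infty,0]$ and have slope $H$ on $[Q,\infty)$. For $V\in\mathcal V$ and $q\in[0,Q]$, define
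$$(\mathcal TV)(q)=\sup_{(\mu,\beta)\in\mathcal S}\Big\{\beta+\mathbb E_{D\sim\mu}\min_{g\in[0,k]}\big[V(q+g-1)-w_D(g)\big]\Big\}.$$

**Lemma 4.** (i) For every scenario, there are $V\in\mathcal V$ and $\nu\in\mathbb R$ with $\mathcal TV=V+\nu$ on $[0,Q]$.

(ii) For every $V\in\mathcal V$ and $K\ge1$, there is a profile $L\le KQ/H$ of mass $Q$ such that any two values of $V_L-V$ differ by at most $HQ/K$.

*Proof of Theorem 1.* Take $V$ and $\nu$ from Lemma 4(i).

We first bound the competitor. Let $\tilde q_n\in[0,Q]$ be its excess gas, and fix $\epsilon>0$. The adversary picks a pair that attains $(\mathcal TV)(\tilde q_n)$ up to $\epsilon$. Finitely many pairs suffice for this, because the expressions inside the supremum are $H$-Lipschitz in $q$. Whatever block size the competitor chooses,
$$\mathbb E\big[\beta_n-w_n+V(\tilde q_{n+1})\mid\text{past}\big]\ge V(\tilde q_n)+\nu-\epsilon .$$
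Since $0\le V\le HQ$ on $[0,Q]$, summing and letting $\epsilon\to0$ gives
$$\mathrm{Sh}_N(\mathcal M,\mathcal S)\ge N\nu-HQ.\tag{11}$$

Now run A-AMM against any adversary. Take $L$ from Lemma 4(ii) with $K=\sqrt N$, and put $z_n=s_L(p_n)\in[0,Q]$. Then
$$C_L(p_n,g-1)\le V(z_n+g-1)-V(z_n)+HQ/K .$$
The point $z_n$ is determined before $D_n$ is drawn. It need not be the actual excess gas, but the Bellman equation holds at *every* point of $[0,Q]$. Applying it at $z_n$ yields
$$\mathbb E\Big[\max_g\{w_{D_n}(g)-C_L(p_n,g-1)\}\,\Big|\,\text{past},\mu_n,\beta_n\Big]\ge\beta_n-\nu-HQ/K .$$
Taking expectations in (6), we conclude that
$$\mathrm{Sh}_N(\text{A-AMM},\mathcal S)\le N\nu+HQ\sqrt N\,\big(5+\tfrac12\ln N\big).$$
Together with (11), this proves the theorem. ∎

### 5.2 The Adaptive Base Fee

A posted price cannot react to the demand of the current block. We now show that, for large slackness, this costs nothing to first order.

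Call an i.i.d. market *admissible* if $\bar D$ is continuous, $\bar D(0)>1$, and $\sigma^2:=\operatorname{Var}D(b^*)>0$. Its clearing prices form a compact interval in $(0,H)$, possibly a single point. By monotonicity, $D$ is almost surely constant on this interval, so $\sigma^2$ does not depend on the choice of $b^*$. Define
$$I(\lambda)=\frac{\sigma^2}2\int_0^H\frac{db}{\lambda+\Gamma(b)}.$$

**Theorem 2.** For every admissible market and every $\epsilon\in(0,1)$, there is $\lambda_0>0$ such that the following hold for $0<\lambda<\lambda_0$.

(i) If $Q\le(1-\epsilon)I(\lambda)$, every online mechanism with slackness $Q$ has loss at least $\lambda$.

(ii) If $Q\ge(1+\epsilon)I(\lambda)$, A-1559 with slackness $Q$ has loss at most $\lambda$.

Thus $I(\lambda)$ is asymptotically the slackness needed for loss $\lambda$. A-1559 needs no more, although it is given neither $\sigma$ nor $\Gamma$.

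*Proof.* Put $\xi=D(b^*)-1$. Monotonicity gives $\mathbb E|D(b)-D(b^*)|=|\Gamma'(b)|$, and hence
$$\mathbb E(D(b)-1)^2\le\sigma^2+2k|\Gamma'(b)|.\tag{12}$$
Since $\Gamma(b)\le k|b-b^*|$, we have $I(\lambda)\to\infty$ as $\lambda\to0$.

For $\theta>0$, let $J=\{b:\Gamma(b)\le\theta\}$, and let $J'$ be the interval $J$ enlarged by $8k\theta/\sigma^2$ on each side. As $\theta\to0$, both intervals shrink to the set of clearing prices. So $J'\subset(0,H)$ for small $\theta$, and $\eta:=\sup_{J'}|\Gamma'|\to0$. In each part, we first fix a small $\theta$ and then take $\lambda\le\theta$ small.

(i) Let $A=(1-\epsilon/2)\sigma^2/2$. Fix $\theta$ so that
$$e^{-k\eta/A}(\sigma^2/2-2k\eta)\ge A.\tag{13}$$
For small $\lambda$,
$$\int_J\frac{A\,db}{\lambda+\Gamma(b)}\ge(1-\epsilon/2)I(\lambda)-\frac{AH}\theta\ge Q .$$
Inverting a primitive of this integrand gives an increasing map $P:[0,Q]\to J$ with $P'=(\lambda+\Gamma(P))/A$. It satisfies $|(\ln P')'|\le\eta/A$. Let $V(q)=\int_0^qP$.

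Consider one block of any mechanism with slackness $Q$. Let its size be $g$, and let the excess gas move from $q$ to $q+\Delta$. Then $g-1\le\Delta$ and $|\Delta|\le k$. Put
$$p=P(q),\qquad m=e^{-k\eta/A}P'(q),\qquad b=p+m\xi .$$
Since $m\le2\theta/A\le8\theta/\sigma^2$, we have $b\in J'$. Taylor's theorem and $\Delta^2\ge2\xi\Delta-\xi^2$ give
$$V(q+\Delta)-V(q)\ge p\Delta+m\Delta^2/2\ge b\Delta-m\xi^2/2 .$$
By (1), $w_D(g)\le\ell_D(b)+b\Delta$. Also,
$$\ell_D(b)-\ell_D(p)=\int_p^b(1-D(x))\,dx\le-m\xi^2+mk\,\omega,$$
where $\omega$ is the decrease of $D$ across $J'$, so that $\mathbb E\omega\le2\eta$. Conditionally on the past, these inequalities and (13) yield
$$\mathbb E\big[w_D(g)-V(q+\Delta)+V(q)\big]\le W^*+\Gamma(p)-m(\sigma^2/2-2k\eta)\le W^*-\lambda .$$
Summing over blocks proves (i), because $V$ is bounded.

(ii) We apply (7) with the profile
$$L(t)=\frac{(1+\epsilon/2)\sigma^2}{2(\lambda+\Gamma(t))}+B,$$
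where the constant $B$ makes the mass equal to $Q-k$. Then $B\ge(\epsilon I(\lambda)/2-k)/H\to\infty$ as $\lambda\to0$. By (1),
$$w_n-C_L(p_n,y_n)=\ell_{D_n}(p_n)-c_L(p_n,y_n).$$
The price $p_n$ is independent of $D_n$, and $E_N=o(N)$. It therefore suffices to prove that
$$\mathbb E\,c_L(p,D(p)-1)\le\lambda+\Gamma(p)\qquad\text{for all }p\in[0,H].\tag{14}$$
We use a consequence of (3): if $|y|\le k$ and $L\ge m$ within distance $k/m$ of $p$, then $c_L(p,y)\le y^2/(2m)$.

Fix $\theta$ so that $2k\eta\le\epsilon\sigma^2/8$. If $p\notin J$, then $c_L\le k^2/(2B)\le\theta<\Gamma(p)$ for small $\lambda$, and (14) holds.

If $p\in J$, put $Z=\lambda+\Gamma(p)\le2\theta$ and $m=(1+\epsilon/4)\sigma^2/(2Z)$. Every $t$ with $|t-p|\le k/m\le2kZ/\sigma^2$ lies in $J'$ and satisfies
$$\lambda+\Gamma(t)\le Z(1+2k\eta/\sigma^2)\le Z(1+\epsilon/8).$$
Since $(1+\epsilon/4)(1+\epsilon/8)\le1+\epsilon/2$, we have $L(t)\ge m$ for all such $t$. By (12), $\mathbb Ec_L\le(1+\epsilon/4)\sigma^2/(2m)=Z$. This proves (14). ∎

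**Corollary 1.** In an admissible market with $\bar D'(b^*)=-a<0$, the loss of A-1559 and the optimal loss among online mechanisms with slackness $Q$ are both
$$(1+o(1))\,\frac{\pi^2\sigma^4}{2aQ^2}\qquad(Q\to\infty).$$
If instead the clearing prices form an interval of length $G>0$, both are $(1+o(1))\,\sigma^2G/(2Q)$.

*Proof.* In the first case, $\Gamma(b)\sim a(b-b^*)^2/2$ near $b^*$, and $\Gamma$ is bounded away from zero outside any neighborhood of $b^*$. Hence $I(\lambda)\sim\pi\sigma^2/\sqrt{2a\lambda}$. In the second case, dominated convergence gives $\lambda I(\lambda)\to\sigma^2G/2$. Apply Theorem 2 and let $\epsilon\to0$. ∎

**Chaos.** In the mean-field model of [17], every block has the same demand curve. For any fixed learning rate, steep demand can make exponential EIP-1559 alternate forever between full and empty blocks. The simulations in [17] also show average base fees that miss the clearing price. Choosing another profile in Lemma 3 shows that A-1559 avoids both effects.

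**Proposition 1.** Let $Q>3k$, and let $D_n=D$ for all $n$, where $D$ is continuous and $D(b^*)=1$ for some $b^*\in(0,H)$. Under A-1559,
$$\frac1N\sum_{n\le N}|g_n-1|\to0,$$
and the loss is zero. If $b^*$ is the only clearing price, then also $\frac1N\sum_{n\le N}|p_n-b^*|\to0$.

**Worst-case demand.** Choosing the exponential fee curve in Lemma 3 gives a guarantee for arbitrary demand.

**Proposition 2.** Let $k=2$, let all valuations lie in $[v_{\min},H)$ with $v_{\min}>0$, and put $\Lambda=\ln(H/v_{\min})$. As $Q\to\infty$, A-1559 guarantees
$$\sum_{n\le N}w_n\ge\Big(1-(1+o(1))\frac{\Lambda}{2Q}\Big)\sum_{n\le N}w_{D_n}(1)-O(\sqrt N)$$
on every demand sequence, where the last constant depends on $H$, $v_{\min}$ and $Q$. No deterministic posted-price rule with slackness $Q$ achieves a smaller coefficient than $\Lambda/2$, even with additive error $o(N)$.

### 5.3 Memoryless Rules

A posted-price rule is *monotone memoryless* if $b_{n+1}=h(b_n,g_n)$ for some $h:[0,\infty)\times[0,k]\to[0,\infty)$ that is non-decreasing in the fee. We require its slackness bound to hold from every initial fee. This class contains exponential EIP-1559 with a floor, at every learning rate.

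For $x\in[H/3,2H/3]$, let $\mu_x$ be the following i.i.d. market. Each block is offered two transactions of size $1$, whose valuations are independent and uniform on $(x-H/3,x+H/3)$. Here $b^*=x$, $a=3/H$ and $\sigma^2=1/2$. By Corollary 1, A-1559 loses $(1+o(1))\pi^2H/(24Q^2)$ in each of these markets.

**Theorem 3.** Every monotone memoryless rule with slackness $Q\ge1$ has loss at least $H/(96Q)$ in $\mu_x$ for at least half, by Lebesgue measure, of the values $x\in[H/3,2H/3]$.

Such a rule must divide its slackness among the possible clearing prices in advance, so it cannot concentrate it near most of them. Tuning the learning rate does not remove this gap.

## 6 Discussion

**Finite state.** The credit function can be replaced by a table. Divide $[0,H]$ into $m$ equal cells, and replace each $r_n$ by its cell averages. For profiles that are constant on cells, $\langle r_n,L\rangle$ is unchanged, so Lemma 3 holds for them with $K=m$. Averaging any profile over cells leaves its supply unchanged at the cell boundaries, and so changes the slope of its cost function by at most $H/m$. Theorem 1 therefore holds for this version with error $HQ\sqrt N(5+\ln m)+kHN/m$.

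**Scope.** Slackness is guaranteed at all times, but optimality is a long-run statement. In Theorem 2, the horizon tends to infinity before $Q$ does, and our bound on the learning error is too large to show a gain over short horizons. Exact optimality at each finite $Q$ is proved for A-AMM, whose price moves within the block. For A-1559 in noisy markets, we prove optimality only as $Q\to\infty$. For correlated demand, Theorem 1 gives a minimax guarantee, and a mechanism that predicts a particular process may do better on that process.

**Incentives.** The base fee of A-1559 depends only on earlier blocks, so the single-block analysis of EIP-1559 in [23] applies to it. For A-AMM, we assume that builders maximize included value minus the burn, and we do not model how they divide the surplus with users. We also do not analyze participants who manipulate the curve over many blocks.

## 7 Conclusions

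Meeting the target block size on average leaves wide freedom in the design of a fee market. For one resource and impatient, non-strategic users, we have shown how to use that freedom optimally. A fee curve that reallocates its slackness by exponential weights attains the best long-run welfare in every i.i.d. market, and the minimax long-run shortfall in every scenario. Its posted-price form is asymptotically optimal in all admissible markets, including ones where monotone memoryless rules lose a factor of order $Q$ more. Whether one mechanism can be optimal in this sense with several resources, or with users who wait, remains open.

## A Appendix: Omitted Proofs

*Proof of Lemma 1.* Write $s=s_L$. Since $s$ is non-decreasing,
$$V_L(z)=\max_{b\in[0,H]}\int_0^b(z-s(x))\,dx .$$
For $z=s(p)$, the maximum is attained at $b=p$. For positive $L$ and any $z$, it is attained at $b=P_L(z)$. Subtracting the values at $s(p)+y$ and $s(p)$ gives
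$$C_L(p,y)=\max_b\Big\{by-\int_p^b(s(x)-s(p))\,dx\Big\}.$$
By Fubini's theorem, the integral equals $\langle\rho_{p,b},L\rangle$ for both $b\ge p$ and $b<p$. This proves (2).

It follows that $c_L(p,y)=\max_b\int_p^b(y-s(x)+s(p))\,dx$. The integrand is non-increasing and equals $y$ at $x=p$, which gives (3). ∎

*Proof of Lemma 2.* For A-AMM, suppose that $q_n\in[0,Q]$ and $q_n+g_n-1>Q$. Reducing the block size to $Q-q_n+1$ saves $H$ per unit and loses at most $H$ per unit. This contradicts the choice of the smallest maximizer. Hence $q_n\in[0,Q]$ for all $n$.

For A-1559, the block is empty whenever $q_n\ge M$. Hence $q_n\in[-1,M+k-1]$, an interval of length $Q$. In both cases $y_n\le q_{n+1}-q_n$, and summing gives slackness $Q$.

Now let $D_n(0)\ge1$ for all $n$. For A-AMM, $q_n+y_n<0$ would imply $g_n<1$. A slightly larger block would then add positive value at no cost, which is impossible. For A-1559, $q_n\le0$ implies $p_n=0$ and $y_n\ge0$, while $q_n>0$ implies $q_n+y_n>-1$. So in both cases $q_{n+1}=q_n+y_n$, and $|\sum_{n\le N}y_n|\le Q$. ∎

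*Proof of (9).* Let
$$\Psi_n(\gamma)=\frac1\gamma\ln\Big(\frac1H\int_0^He^{\gamma R_n(t)}\,dt\Big).$$
This is non-decreasing in $\gamma>0$, and $\Psi_1=0$. Hoeffding's lemma for the probability density $L_n/M$ gives
$$\Psi_{n+1}(\gamma_n)\le\Psi_n(\gamma_n)+\langle r_n,L_n\rangle/M+\gamma_nH^2/8 .$$
Since $\gamma_n$ decreases, summing yields
$$\Psi_{N+1}(\gamma_N)\le\sum_{n\le N}\langle r_n,L_n\rangle/M+H\sqrt N/4 .$$
On the other hand, Jensen's inequality and $L/M\le K/H$ give
$$\langle R_{N+1},L\rangle/M\le\Psi_{N+1}(\gamma_N)+(\ln K)/\gamma_N .$$
Combining the two bounds proves (9). ∎

*Proof of Lemma 4.* (i) Restriction identifies $\mathcal V$ with the convex, non-decreasing, $H$-Lipschitz functions on $[0,Q]$ that vanish at $0$. By the Arzelà–Ascoli theorem, this is a compact convex subset of $C[0,Q]$.

For $V\in\mathcal V$, the function $V(q+g-1)-w_D(g)$ is jointly convex in $(q,g)$. It is also non-decreasing and $H$-Lipschitz in $q$. Its minimum over $g$ is therefore convex, non-decreasing and $H$-Lipschitz. These properties survive the expectation and the supremum, which is finite because all terms are uniformly bounded.

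Thus $V\mapsto\mathcal TV-(\mathcal TV)(0)$ maps $\mathcal V$ to itself. It is continuous, since $\|\mathcal TV-\mathcal TU\|_\infty\le\|V-U\|_\infty$. By Schauder's theorem, a continuous self-map of a non-empty compact convex subset of a Banach space has a fixed point. Take such a $V$ and put $\nu=(\mathcal TV)(0)$.

(ii) Let $U\in\mathcal V$ equal $Hz^2/(2Q)$ on $[0,Q]$, and put $\tilde V=(1-1/K)V+U/K$. The derivative of $\tilde V-V$ is at most $H/K$ in absolute value and vanishes outside $[0,Q]$. So any two values of $\tilde V-V$ differ by at most $HQ/K$.

The right derivative $\tilde P$ of $\tilde V$ on $[0,Q)$ takes values in $[0,H]$ and increases at rate at least $H/(KQ)$. Let $s(b)$ be the length of $\{z\in[0,Q):\tilde P(z)\le b\}$. Then $s$ is non-decreasing and $(KQ/H)$-Lipschitz, with $s(0)=0$ and $s(H)=Q$. Take $L=s'$. Fubini's theorem gives $V_L(z)=\int_0^z\tilde P=\tilde V(z)$ on $[0,Q]$, and hence $V_L=\tilde V$ everywhere. ∎

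*Proof of Proposition 1.* Take $\delta>0$ with $[b^*-\delta,b^*+\delta]\subset[0,H]$, and let
$$L(t)=\frac A{|t-b^*|+\delta}+\frac k\delta\,\mathbf 1\{|t-b^*|\le\delta\}.$$
Choose $A$ so that the mass is $Q-k$. Then $A\ge(Q-3k)/(2\ln(1+H/\delta))$. Put $\kappa=\min\{1,A/(4k)\}$.

For a price $p$, let $u=|p-b^*|$ and $y=D(p)-1$, so that $(b^*-p)y=u|y|$. We claim that
$$c_L(p,y)\le(1-\kappa/2)\,u|y|+2k\delta.\tag{15}$$
We treat $p\le b^*$, as the other case is symmetric. The integrand in (3) is at most $y$ and vanishes beyond $b^*+\delta$. This proves (15) if $u<\delta$. If $u\ge\delta$, then $L\ge A/(2u)$ on $[p,p+u/2]$. On $[p+u/2,b^*]$ the integrand is therefore at most $(y-A/4)_+\le(1-\kappa)y$, and (15) follows.

Inequality (7) says that $-\sum_np_ny_n\le\sum_nc_L(p_n,y_n)+E_N$. Also, $b^*\sum_ny_n\le HQ$. Adding these and using (15), we get
$$\limsup_{N\to\infty}\frac1N\sum_{n\le N}|p_n-b^*|\,|y_n|\le4k\delta/\kappa .$$
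The right side is $O(\delta\ln(1/\delta))$, and the mechanism does not depend on $\delta$. So the limit is zero.

By continuity, $|y_n|$ is small whenever $|p_n-b^*|$ is small. Hence the average of $|y_n|$ tends to zero. The loss is zero because $W^*=w_D(1)$ and $w_D$ is Lipschitz. If $b^*$ is the only clearing price, then $|D-1|$ is bounded away from zero outside each neighborhood of $b^*$, which gives the last claim. ∎

*Proof of Proposition 2.* Put $\eta=\Lambda/(Q-3)$ and $\alpha=\eta e^\eta/2$, and take $Q>3$ large enough that $\alpha\le1$. Let $L(t)=1/(\eta t)$ on $[v_{\min}e^{-\eta},H]$ and $L=0$ elsewhere. Its mass is $Q-2$, and $V_L'(z)=v_{\min}e^{\eta(z-1)}$ on $(0,Q-2)$. By (7), it suffices to show, for $y=D(p)-1$, that
$$w_D(D(p))-C_L(p,y)\ge(1-\alpha)w_D(1).$$

If $p\ge v_{\min}$, then $s_L(p)\ge1$, and $|V_L'(s_L(p)+z)-p|\le p\eta e^\eta|z|$ for $|z|<1$. Hence $c_L(p,y)\le\alpha p$. The left side is then at least $\ell_D(p)-\alpha p$, which suffices because $\ell_D(p)\ge\max\{p,w_D(1)\}$.

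If $p<v_{\min}$, then $D(p)=D(v_{\min})=D(0)$. For $y\le0$, we have $w_D(D(p))=w_D(1)$ and $C_L(p,y)\le0$. For $y>0$, convexity gives $C_L(p,y)\le C_L(v_{\min},y)$, and the previous case applies.

For the converse, let $m=\lfloor Q\rfloor$ and $r=e^{\Lambda/(m+1)}$. When the excess gas is $j$, offer two units of gas with valuation $v_{\min}r^j$. Every block is full or empty, so $j$ stays in $\{0,\dots,m\}$.

A step from $j$ to $j+1$ and a later step back together yield welfare $2v_{\min}r^j$, against a benchmark of $(1+r)v_{\min}r^j$. At most $m$ upward steps are unmatched, so
$$\sum_{n\le N}w_n\le\frac2{1+r}\sum_{n\le N}w_{D_n}(1)+2mH .$$
The benchmark is at least $Nv_{\min}$, and $2/(1+r)=1-(1+o(1))\Lambda/(2Q)$. ∎

*Proof of Theorem 3.* Let $F(b)\in[0,Q]$ be the supremum of $\sum_{n\le N}y_n$ over all $N\ge0$ and all demand sequences, starting from the fee $b$. Every block size in $[0,k]$ is possible at a fee below $H$, and only an empty block is possible at any other fee.

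Since $h$ is monotone, a sequence of block sizes that is possible from one fee is possible from every lower fee. Hence $F$ is non-increasing. Its definition also gives $F(b_n)\ge y_n+F(b_{n+1})$.

The Hardy–Littlewood maximal inequality on the line states that, for a monotone function of total variation at most $Q$, the points at which some difference quotient exceeds $t$ in absolute value have measure at most $2Q/t$. Take $t=12Q/H$. Outside a set of measure $H/6$, every $x\in[H/3,2H/3]$ then satisfies
$$|F(b)-F(x)|\le12Q|b-x|/H\qquad\text{for all }b\ge0.\tag{16}$$
Fix such an $x$, and run the rule in $\mu_x$.

Let $v_n$ be $3(b_n-x)/H$, clipped to $[-1,1]$. Conditionally on the past, direct calculation gives
$$\mathbb Ey_n=-v_n,\qquad\mathbb Ey_n^2=\frac{1+v_n^2}2,\qquad W^*-\mathbb Ew_n=xv_n+\frac{Hv_n^2}6 .$$
Put $X_n=F(x)-F(b_n)$. Then $|X_n|\le Q$, and together with (16) this gives $|X_n|\le4Q|v_n|$. Moreover, $X_{n+1}=X_n+y_n+\zeta_n$ with $\zeta_n\ge0$. Since $Q\ge1$,
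$$X_{n+1}^2=(X_n+y_n)^2+\zeta_n(X_{n+1}+X_n+y_n)\ge(X_n+y_n)^2-3Q\zeta_n .$$

Let a bar denote the expected average over the first $N$ blocks. Both $X_n$ and $X_n^2$ are bounded, so telescoping gives, as $N\to\infty$,
$$\overline\zeta=\overline v+o(1),\qquad\tfrac12\le8Q\,\overline{v^2}+3Q\,\overline\zeta+o(1).$$
Using $x\ge H/3$ and $\overline\zeta\ge0$, we conclude that
$$W^*-\overline w=x\,\overline\zeta+\frac H6\,\overline{v^2}+o(1)\ge\frac H6\big(\overline\zeta+\overline{v^2}\big)+o(1)\ge\frac H{96Q}+o(1).$$
∎
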